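# Instance-Optimal Adaptive Gradient Online Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the online control of a known, partially observed linear system under adversarial convex costs of varying curvature. For i.i.d. disturbances of known law, Muthirayan, Yuan and Khargonekar gave an adaptive gradient controller whose regret lies between polylogarithmic and $\tilde O(\sqrt T)$. We determine the minimax regret for every individual disturbance sequence and every sequence of curvature matrices, up to a factor that depends only on the system. One controller attains this value without knowing either sequence in advance, and the lower bound holds even for controllers that know both. In the i.i.d. setting, our method removes all extra logarithmic factors and the covariance condition from the earlier theorem. For adversarial disturbances and curvature $t^{-\alpha}$, the minimax regret is $\Theta(T^\alpha\log^2T)$ when $0\le\alpha<1/2$ and $\Theta(\sqrt T)$ when $\alpha\ge1/2$.

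## I. Introduction

A controller must usually act before it knows the disturbances it will meet, and often before it knows how its actions will be priced. Classical adaptive control addresses uncertainty through stability and asymptotic tracking [1]. Online control asks for a finite-time guarantee on the regret, which is the cost paid over $T$ steps in excess of the best policy in a comparator class.

Early regret results concerned the linear quadratic regulator with unknown dynamics. Abbasi-Yadkori and Szepesvári [2] obtained $\tilde O(\sqrt T)$ regret, and Simchowitz and Foster [3] showed that this order is necessary.

A second line of work treats known systems with adversarial costs. Agarwal et al. proved $\tilde O(\sqrt T)$ regret for convex costs [4], and polylogarithmic regret for strongly convex costs with stochastic noise [5]. Simchowitz et al. [6] extended both results to partial observation using the Disturbance Response Controller (DRC). Under adversarial noise, Foster and Simchowitz [7] obtained $O(\log^3T)$ regret for a known quadratic cost, and Simchowitz [8] obtained $O(h^{-1}\mathrm{polylog}\,T)$ for $h$-strongly convex costs. Kumar et al. [9] removed the logarithmic factors from the convex rate for observed states. Recently, Xu [10] proved a minimax equivalence between control and learning with switching costs, together with sharp worst-case rates for several policy classes.

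Muthirayan, Yuan and Khargonekar [11] allowed the strong convexity $H_t$ to vary with time. With the customary memory lengths of order $\log T$, and with its best tuning, their main result (Theorem 2 there) is a bound of order
$$\inf_{\lambda>0}\Big\{\lambda+\log^{5/2}T\sum_{t=1}^T\frac1{\lambda+\varsigma H_{1:t}}\Big\},\qquad H_{1:t}=\sum_{s\le t}H_s .$$
Here $\varsigma$ measures the conditioning of the noise, which must be i.i.d. with a known law. No lower bound accompanies this result. More generally, the bounds above do not say how much a given amount of curvature helps against a given disturbance. This leads to our question: *what is the best regret for each sequence of disturbances and curvatures, and can one controller attain it for all of them?*

### A. Our Contribution

We define an explicit quantity $\mathcal E_T$ from the system, the realized disturbances and the curvature matrices of the costs. These matrices may be singular. We prove that
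$$\frac1{24}\,\mathcal E_T\ \le\ \text{minimax regret of the instance}\ \le\ \Big(\frac52+\tau\Big)\mathcal E_T,\qquad \tau=\sum_{i\ge1}i\,\|CA^{i-1}B\| .$$
The upper bound is attained by a single deterministic controller. Thus *advance knowledge of all disturbances and curvatures improves the minimax regret by at most a constant factor*. We know of no earlier characterization of this kind in online control. We also show that the linear dependence on $\tau$ is necessary.

For $H_t=t^{-\alpha}$, the consequences are as follows.

| | $\alpha=0$ | $0<\alpha<1/2$ | $\alpha\ge1/2$ |
|---|---|---|---|
| [11], i.i.d. noise of known law | $O(\log^{7/2}T)$ | $O(T^\alpha\log^{5/2}T)$ | $O(\sqrt T\log^{5/4}T)$ |
| This paper, same setting | $\Theta(\log T)$ | $\Theta(T^\alpha)$ | $\Theta(\sqrt T)$ |
| This paper, adversarial noise | $\Theta(\log^2T)$ | $\Theta(T^\alpha\log^2T)$ | $\Theta(\sqrt T)$ |

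The lower bounds in the middle row are proved on one scalar system. Those in the last row hold on every stable system.

### B. Other Related Work

*Online Convex Optimization (OCO):* Bartlett, Hazan and Rakhlin [12] introduced the balancing of added regularization against observed curvature. Our tuning rule is a matrix version of theirs. Abernethy et al. [13] proved lower bounds using quadratics with moving centers. Charikar et al. [14] combined these with random linear terms to obtain a tight lower bound for every scalar curvature sequence, without dynamics. Our hard costs have the same form, with the center moving through a space of controllers. OCO with memory is studied in [15]. Log-determinant potentials and ridge leverage scores appear in the upper bounds of [16] and [17].

*Adaptivity in Control:* The closest algorithm to ours is Semi-ONS [8]. We take two ideas from it: preconditioning by the response matrices, and measuring the movement of the iterates by its effect on the inputs. Its analysis assumes a uniform positive curvature, which ours does not need. Mhaisen and Iosifidis [18] adapt to the size of the gradients. Yan et al. [19] treat varying curvature with bandit feedback and partly stochastic noise.

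*Notation:* We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius norm, and $\|z\|_Q^2=\langle z,Qz\rangle$. The symbol $\top$ denotes the transpose or adjoint, and $\rho(\cdot)$ the spectral radius. Signals vanish for $t\le0$ unless stated otherwise. The symbols $O,\Omega,\Theta,\lesssim,\gtrsim$ refer to sufficiently large $T$. They hide constants that depend on the system, the comparator class, and the disturbance and Lipschitz bounds, but not on $T$ or the curvatures.

## II. Problem Preliminaries

The system is
$$x_{t+1}=Ax_t+Bu_t+w_t,\qquad y_t=Cx_t+e_t,\qquad x_1=0, \tag{1}$$
with $u_t\in\mathbb R^{d_u}$ and $y_t\in\mathbb R^{d_y}$. Put $z_t=(y_t,u_t)\in\mathbb R^p$, where $p=d_y+d_u$. In round $t$ the controller observes $y_t$ and chooses $u_t$. It then receives the cost function $l_t$ and pays $l_t(z_t)$.

Let $y^{nat}_t$ be the output under zero input, and let $z_t^{nat}=(y_t^{nat},0)$. With $G^{[0]}=[0;I]$ and $G^{[i]}=[CA^{i-1}B;0]$ for $i\ge1$,
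$$z_t=z_t^{nat}+\sum_{i=0}^{t-1}G^{[i]}u_{t-i}.$$
In particular, the controller can compute $y_t^{nat}$ before choosing $u_t$.

The comparators are linear dynamic controllers of arbitrary order,
$$s_{t+1}=A_\pi s_t+B_\pi y_t,\qquad u_t=C_\pi s_t+D_\pi y_t,\qquad s_1=0.$$
By linearity, such a controller produces $u_t^\pi=\sum_{i\ge0}M_\pi^{[i]}y^{nat}_{t-i}$ in closed loop. Fix $R_M>0$ and $\gamma\in(0,1)$. The class $\Pi$ consists of the controllers with
$$\sum_{i\ge0}\gamma^{-2i}\|M_\pi^{[i]}\|_F^2\le R_M^2. \tag{2}$$
Every stabilizing controller lies in some class of this form. The usual class $\{\|M^{[i]}_\pi\|\le c\gamma_0^i\text{ for all }i\}$ lies between two of them. A common decay rate also underlies the analyses in [6], [8], [11], and fast rates can fail without it [10].

Writing $J_T$ for the total cost, the regret of a controller $\mathcal C$ is
$$R_T(\mathcal C)=J_T(\mathcal C)-\min_{\pi\in\Pi}J_T(\pi). \tag{3}$$
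For random disturbances, [11] uses the pseudo-regret $\bar R_T=\mathbb E J_T(\mathcal C)-\min_{\pi}\mathbb EJ_T(\pi)$, which is at most $\mathbb ER_T$.

### A. Assumptions

**Assumption 1.** The matrices $A,B,C$ are known and $\rho(A)<1$.

Hence $R_G=\sum_{i\ge0}\|G^{[i]}\|$ and $\tau=\sum_{i\ge1} i\|G^{[i]}\|$ are finite. Remark 2 treats unstable systems.

**Assumption 2.** The disturbances are arbitrary, subject to $\|y_t^{nat}\|\le R_{nat}$ for all $t$, where $R_{nat}>0$.

Put $R_X=R_GR_MR_{nat}/\sqrt{1-\gamma^2}$ and $R_z=R_{nat}+R_X$.

**Assumption 3.** Each cost $l_t:\mathbb R^p\to\mathbb R$ is revealed together with a matrix $Q_t\succeq0$ such that $l_t(z)-\frac12\|z\|_{Q_t}^2$ is convex. The subgradients of $l_t$ on $\{\|z\|\le R_z\}$ have norm at most $L$.

The costs in [11] satisfy this assumption with $Q_t=H_tI$. Remark 1 shows how to obtain $Q_t$ from $l_t$ when it is not supplied.

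## III. Online Control Algorithm

We first describe the policy parameterization. We then give a learning rule for costs with linear memory and apply it to control. We call the resulting controller DRC-PAG, for *preconditioned adaptive gradient*.

### A. Disturbance Response Controller

Let $P=(P^{[0]},\dots,P^{[T-1]})$ be a list of $d_u\times d_y$ matrices, regarded as a Euclidean vector. Define the linear maps
$$Y_tP=R_M\sum_{i=0}^{T-1}\gamma^iP^{[i]}y^{nat}_{t-i},\qquad X_t=\sum_{i=0}^{t-1}G^{[i]}Y_{t-i}. \tag{4}$$
The DRC with parameter $P$ applies $u_t=Y_tP$ and has trajectory $z_t^{nat}+X_tP$. If the first $i\ge0$ blocks of $P$ vanish, then
$$\|Y_tP\|\le\|X_tP\|\le R_X\gamma^i\|P\|. \tag{5}$$
The first inequality holds because $Y_tP$ is the input component of $X_tP$. The second follows from Cauchy–Schwarz. The same calculation gives $\|z_t\|\le R_z$ whenever $u_s=Y_sP_s$ with $\|P_s\|\le1$ for all $s$.

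**Definition 1.** Given linear maps $X_t$, operators $Q_t\succeq0$ and $\lambda>0$, let
$$\Lambda_t(\lambda)=\lambda I+\sum_{s\le t}X_s^\top Q_sX_s,\qquad \sigma_t(\lambda)=\max_{P\ne0}\frac{\|X_tP\|^2}{\|P\|^2_{\Lambda_t(\lambda)}}. \tag{6}$$
The *complexity* of the sequence is
$$\mathcal E_T=\inf_{\lambda>0}\Big\{\lambda+L^2\sum_{t=1}^T\sigma_t(\lambda)\Big\}. \tag{7}$$

The score $\sigma_t$ is large when some change of policy is visible at time $t$ but has so far met little curvature. It is continuous and nonincreasing in $\lambda$. Splitting the infimum in (7) at any $\lambda>0$ therefore gives
$$\mathcal E_T\ge\min\Big\{\lambda,\ L^2\sum_t\sigma_t(\lambda)\Big\}. \tag{8}$$

### B. Online Disturbance Response Controller: DRC-PAG

#### 1) Adaptive Gradient Learning with Linear Memory

We work in real Hilbert spaces $\mathcal U$ and $\mathcal Z$, so that one theorem covers both realized and expected costs. Let $\mathcal B$ be the unit ball of $\mathbb R^n$. Let $G^{[i]}:\mathcal U\to\mathcal Z$ and $Y_t:\mathbb R^n\to\mathcal U$ be bounded linear maps, and define $X_t$ and $\tau$ as above. Decisions $P_1,P_2,\ldots\in\mathcal B$ produce
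$$z_t=z_t^{nat}+\sum_{i=0}^{t-1}G^{[i]}Y_{t-i}P_{t-i}.$$
Let $\mathcal D\subset\mathcal Z$ contain all points obtainable in this way. Suppose that for each $z\in\mathcal D$ there is a vector $g_t(z)$ of norm at most $L$ with
$$l_t(z')\ge l_t(z)+\langle g_t(z),z'-z\rangle+\tfrac12\|z'-z\|_{Q_t}^2\qquad(z'\in\mathcal D). \tag{9}$$

The learner starts from $P_1=0$ and $\lambda_0=0$. It makes no update until the first nonzero $X_t$. From then on, with $\nabla_t=X_t^\top g_t(z_t^{nat}+X_tP_t)$, it sets
$$\lambda_t=\lambda_{t-1}+L^2\sigma_t(\lambda_t), \tag{10}$$
$$P_{t+1}=\operatorname*{argmin}_{P\in\mathcal B}\Big\{\langle\nabla_t,P\rangle+\tfrac12\|P-P_t\|^2_{\Lambda_t(\lambda_t)}\Big\}. \tag{11}$$
Equation (10) has a unique positive solution, because its right side is positive, continuous and nonincreasing in $\lambda_t$.

**Theorem 1.** *Suppose that (9) holds, and that there are $\kappa_k\ge0$ with finite sum $\kappa$ such that $\|Y_tP\|\le\sum_{k\ge0}\kappa_k\|X_{t-k}P\|$ for all $t$ and $P$. Then the updates (10)–(11) satisfy*
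$$\sum_{t=1}^Tl_t(z_t)-\min_{P\in\mathcal B}\sum_{t=1}^Tl_t(z_t^{nat}+X_tP)\le\Big(\frac52+\kappa\tau\Big)\mathcal E_T .$$

The proof is in Appendix A. It charges both the learning error and the effect of past decisions to the same scores $\sigma_t$, and it does not truncate the memory.

#### 2) Adaptive Gradient Learning for Control

> **Algorithm 1: DRC-PAG**
>
> **Input:** $L$, $R_M$, $\gamma$, the matrices $G^{[i]}$, and a length $m\le T$.
>
> Restrict $P$ to its first $m$ blocks. Set $P_1=0$ and $\lambda_0=0$. For $t=1,\dots,T$:
> 1. Observe $y_t$ and compute $y_t^{nat}$, $Y_t$ and $X_t$.
> 2. Apply $u_t=Y_tP_t$.
> 3. Receive $l_t$ and $Q_t$, and take a subgradient of $l_t$ at $z_t^{nat}+X_tP_t$.
> 4. If $X_1=\dots=X_t=0$, set $\lambda_t=0$ and $P_{t+1}=0$. Otherwise update by (10) and (11).

With $m=\lceil\log T/\log(1/\gamma)\rceil$, a round requires a scalar root search and a convex quadratic minimization over a ball of dimension $O(\log T)$.

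#### 3) Main Results

From here on, $\mathcal E_T$ is the complexity of the maps (4), with all $T$ blocks, on the realized disturbances.

**Theorem 2.** *Under Assumptions 1–3, Algorithm 1 with $m=T$ satisfies*
$$R_T\le\Big(\frac52+\tau\Big)\mathcal E_T$$
*for every sequence of disturbances and costs. For $m<T$, the bound increases by at most $LR_XT\gamma^m$.*

The proof is in Appendix B. The bound holds path by path, so the adversary may be adaptive. For the logarithmic choice of $m$ above, the extra term is at most $LR_X$.

For the converse, fix the disturbance sequence and $Q_1,\dots,Q_T$. Define the minimax regret of this instance by
$$V_T=\inf_{\mathcal C}\ \sup_{l_1,\dots,l_T}\ \mathbb E R_T(\mathcal C).$$
The supremum is over fixed cost sequences satisfying Assumption 3. The infimum is over all randomized, possibly nonlinear controllers, *which are told all disturbances and all $Q_t$ in advance*.

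**Theorem 3.** *For every system and disturbance sequence satisfying Assumptions 1 and 2, every $T$, and all $Q_t\succeq0$ with $\|Q_t\|\le L/(4R_z)$,*
$$\frac1{24}\,\mathcal E_T\le V_T\le\Big(\frac52+\tau\Big)\mathcal E_T .$$

The proof is in Appendix C. Assumption 3 already forces $\|Q_t\|\le L/R_z$, as one sees by comparing subgradients at antipodal points of the ball. The extra condition asks only for a factor of four in slack.

We now evaluate these bounds. In both corollaries we normalize $Q_t\preceq I$ and take $L\ge4R_z$. The first concerns the setting of [11]. Put
$$\Phi_T=\inf_{\lambda>0}\Big\{\lambda+\sum_{t=1}^T\frac1{\lambda+H_{1:t}}\Big\}.$$

**Corollary 1.** *Suppose Assumptions 1–3 hold, the pairs $(w_t,e_t)$ are bounded and i.i.d., and $Q_t=H_tI$ for a deterministic sequence $H_t\in[0,1]$.*

1. *If the noise law is known and the costs are fixed in advance, Algorithm 1 with $\nabla_t$ and $X_t^\top X_t$ replaced by their expectations has $\bar R_T=O(\Phi_T)$.*
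2. *Without knowledge of the law, Algorithm 1 itself has $\mathbb ER_T=O(\Phi_T\log T)$.*
3. *There are a scalar system, a zero-mean noise law and constants $R_M,L$ for which the following holds. For every sequence $H_t$, every controller has $\bar R_T\ge\Phi_T/24$ on some fixed cost sequence.*

The proof is in Appendix E. Parts 1 and 3 give the optimal form of Theorem 2 of [11], with no covariance condition. Part 2 improves that theorem's polylogarithmic overhead while using less information and a stronger notion of regret.

For the second corollary, let $V_T^{adv}$ be the minimax regret when the $Q_t$ are fixed but the disturbances are adversarial and not announced. By Theorems 2 and 3, it has the order of $\sup\mathcal E_T$ over disturbance sequences, and Algorithm 1 attains that order. Put
$$r_T(h)=\min\Big\{\sqrt T,\ \frac{\log^2(2+h^2T)}h\Big\},\qquad \hat G(\omega)=\sum_{s\ge0}G^{[s]}e^{-\mathrm i\omega s},$$
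with $r_T(0)=\sqrt T$.

**Corollary 2.** *Under Assumptions 1–3, the following hold for every system, uniformly in $h\in[0,1]$ and $N$.*

1. *If $Q_t\succeq hI$ in all but $N$ rounds, then $V_T^{adv}=O(\sqrt N+r_T(h))$.*
2. *If $Q_t\preceq hI$ for all $t>T/2$, then $V_T^{adv}=\Omega(r_T(h))$.*
3. *Let $Q_t=Q$ for all $t$, and allow the constants to depend on $Q$. If $Q^{1/2}\hat G(\omega)$ is injective for every $\omega$, then $V_T^{adv}=\Theta(\log^2T)$. Otherwise $V_T^{adv}=\Theta(\sqrt T)$.*

The proof is in Appendix F. Parts 1 and 2, with $h=T^{-\alpha}$ and $h=(T/2)^{-\alpha}$ respectively, give the last row of the table. The $\log^2T$ lower bound concerns dynamic comparators, so it is consistent with the $O(\log T)$ bound of [10] against static gains.

Part 2 also shows that cumulative curvature, which governs the i.i.d. case, does not govern the adversarial case. Take $H_t=1$ for $t\le T/2$ and $H_t=0$ afterwards. Then $\Phi_T=O(\log T)$, whereas $V_T^{adv}=\Theta(\sqrt T)$. By part 3, constant curvature in the input alone always gives $\Theta(\log^2T)$.

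The dependence on $\tau$ in Theorems 2 and 3 has the right order.

**Proposition 1.** *There is an absolute constant $c>0$ with the following property. For every integer $k\ge1$, some system with $\tau=k$ has instances as in Theorem 3, with arbitrarily large $T$, for which $V_T\ge c\,\tau\,\mathcal E_T>0$.*

The proof is in Appendix G.

**Remark 1 (curvature not supplied).** The matrices $Q$ allowed for $l_t$ by Assumption 3 form a compact convex set. Let $Q^*$ maximize the determinant on the span of their ranges, as in John's ellipsoid theorem. First-order optimality gives $\operatorname{tr}((Q^*)^{-1}Q)\le p$ on that span, so $Q^*\succeq Q/p$ for every allowed $Q$. Using $Q^*$ therefore increases each $\sigma_t$ by a factor of at most $p$. Up to this factor, Theorem 2 then holds simultaneously for all valid curvature sequences.

**Remark 2 (unstable systems).** For a stabilizable and detectable system, use the Youla parameterization as in [6]. Choose $F$ and $K$ with $A+BF$ and $A+KC$ stable, and set
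$$\hat x_{t+1}=(A+KC)\hat x_t+Bu_t-Ky_t,\qquad u_t=F\hat x_t+v_t,\qquad \hat x_1=0 .$$
The innovation $y_t-C\hat x_t$ does not depend on $v$. Use it in place of $y_t^{nat}$ to define the comparators $v_t=Y_tP$. Let $G$ be the response from $v$ to $z$, let $z^{nat}$ be the trajectory for $v=0$, and let $R_z$ bound the trajectories with all $P_t\in\mathcal B$. Since $v_t=u_t-F\hat x_t$ is a stable causal filter of $z$, Theorem 1 applies with a finite $\kappa$. The proofs of Theorem 2 (for $m=T$) and Theorem 3 then apply with $\kappa\tau$ in place of $\tau$.

## IV. Conclusion

We characterized the minimax regret of online control for each disturbance sequence and each sequence of cost curvatures, up to a factor depending only on the system. A preconditioned adaptive gradient controller attains this value on all instances at once.

The method gives the optimal form of the adaptive gradient theorem of [11] and the exact rates for adversarial disturbances. The ratio of our upper and lower bounds is $60+24\tau$. By Proposition 1, a characterization up to a universal constant would require a quantity other than $\mathcal E_T$, and we leave this open.

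## Appendix A: Proof of Theorem 1

Before the first nonzero $X_t$, the maps $Y_t$ also vanish, and these rounds contribute no regret. We may therefore assume $X_1\ne0$. Write
$$\Lambda_t=\Lambda_t(\lambda_t),\qquad a_t=\sqrt{\sigma_t(\lambda_t)},\qquad \Delta_t=P_{t+1}-P_t,\qquad f_t(P)=l_t(z_t^{nat}+X_tP),$$
with $\Lambda_0=0$ and $a_t=0$ for $t\le0$. The matrices $\Lambda_t$ are nondecreasing. By (6) and (10),
$$\|X_rP\|\le a_r\|P\|_{\Lambda_s}\quad(r\le s),\qquad L^2\sum_{t=1}^Ta_t^2=\lambda_T. \tag{12}$$

*Step 1: one update.* The optimality condition for (11) is
$$\langle\nabla_t+\Lambda_t\Delta_t,\ P-P_{t+1}\rangle\ge0\qquad(P\in\mathcal B).$$
Also, $|\langle\nabla_t,\Delta_t\rangle|\le L\|X_t\Delta_t\|\le La_t\|\Delta_t\|_{\Lambda_t}$. Taking $P=P_t$ gives
$$\|\Delta_t\|_{\Lambda_t}\le La_t. \tag{13}$$
For general $P\in\mathcal B$, the optimality condition reads
$$\langle\nabla_t,P_{t+1}-P\rangle\le\tfrac12\|P_t-P\|_{\Lambda_t}^2-\tfrac12\|P_{t+1}-P\|_{\Lambda_t}^2-\tfrac12\|\Delta_t\|_{\Lambda_t}^2 .$$
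Add the inequality $-\langle\nabla_t,\Delta_t\rangle\le\frac12L^2a_t^2+\frac12\|\Delta_t\|^2_{\Lambda_t}$ and apply (9). This yields
$$f_t(P_t)-f_t(P)\le\tfrac12\|P_t-P\|^2_{\Lambda_t-X_t^\top Q_tX_t}-\tfrac12\|P_{t+1}-P\|^2_{\Lambda_t}+\tfrac12L^2a_t^2 .$$

*Step 2: the regret without memory.* We have $\Lambda_t-X_t^\top Q_tX_t=\Lambda_{t-1}+(\lambda_t-\lambda_{t-1})I$ and $\|P_t-P\|\le2$. Summing and telescoping,
$$\sum_t\big(f_t(P_t)-f_t(P)\big)\le2\lambda_T+\tfrac12\lambda_T. \tag{14}$$

*Step 3: the memory.* By the definition of $X_t$,
$$z_t-(z_t^{nat}+X_tP_t)=-\sum_{i=1}^{t-1}\sum_{j=1}^iG^{[i]}Y_{t-i}\Delta_{t-j}.$$
For $j\le i$ and $k\ge0$ we have $t-i-k\le t-j$. Hence (12) and (13) give
$$\|Y_{t-i}\Delta_{t-j}\|\le\sum_k\kappa_k\|X_{t-i-k}\Delta_{t-j}\|\le L\sum_k\kappa_k\,a_{t-i-k}\,a_{t-j}.$$
By (9), $l_t$ is $L$-Lipschitz on $\mathcal D$. By Cauchy–Schwarz, $\sum_{t\le T}a_{t-i-k}a_{t-j}\le\sum_{t\le T}a_t^2$. Therefore
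$$\sum_t\big(l_t(z_t)-f_t(P_t)\big)\le\kappa\sum_{i\ge1}i\|G^{[i]}\|\cdot L^2\sum_ta_t^2=\kappa\tau\lambda_T. \tag{15}$$

*Step 4: the tuning.* Fix $\lambda>0$, and let $s\in\{0,\dots,T\}$ be the last index with $\lambda_s\le\lambda$. Then
$$\lambda_T=\lambda_s+L^2\sum_{t>s}\sigma_t(\lambda_t)\le\lambda+L^2\sum_{t=1}^T\sigma_t(\lambda).$$
Thus $\lambda_T\le\mathcal E_T$. Adding (14) and (15) completes the proof. ∎

## Appendix B: Proof of Theorem 2

We first check that the trajectories of $\Pi$ on $[1,T]$ are exactly the sequences $z_t^{nat}+X_tP$ with $\|P\|\le1$. Given $\pi\in\Pi$, take $P^{[i]}=M_\pi^{[i]}/(R_M\gamma^i)$ for $i<T$. Conversely, given $P$, run the model $\hat x_{t+1}=A\hat x_t+Bu_t$, store the last $T$ values of $y_t-C\hat x_t=y_t^{nat}$, and apply $u_t=Y_tP$. This is a linear dynamic controller satisfying (2).

Assumption 3 gives (9) on the ball of radius $R_z$, and (5) gives $\kappa=1$. Theorem 1 now proves the claim for $m=T$.

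For $m<T$, the maximum in (6) is taken over a subspace, so the complexity can only decrease. By (5), deleting the blocks of index at least $m$ from a comparator changes its cost by at most $LR_X\gamma^m$ per round. ∎

## Appendix C: Proof of Theorem 3

The upper bound is Theorem 2. For the lower bound, let $\epsilon_1,\dots,\epsilon_T$ be independent uniform signs.

**Lemma 1.** *For any matrices $X_t$ and $Q_t\succeq0$ and any $L>0$, there are deterministic unit vectors $\xi_t$ and points $\theta_t\in\mathcal B$, with $\theta_t$ a function of $\epsilon_1,\dots,\epsilon_t$, such that*
$$\mathbb E\sum_{t=1}^T\Big[\frac L2\epsilon_t\,\xi_t^\top X_t(\theta_T-\theta_{t-1})-\frac12\|X_t(\theta_T-\theta_{t-1})\|_{Q_t}^2\Big]\ge\frac{\mathcal E_T}{24}.$$
*For scalar $X_t$, one may take $\xi_t=1$.*

*Proof.* If all $X_t$ vanish, there is nothing to prove. Otherwise choose $\lambda>0$ with $\lambda=L^2\sum_t\sigma_t(\lambda)$. Then $\mathcal E_T\le2\lambda$. We evaluate $\Lambda_t$ and $\sigma_t$ at this $\lambda$.

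The largest eigenvalue of $X_t\Lambda_t^{-1}X_t^\top$ is $\sigma_t$. Let $\xi_t$ be a corresponding unit eigenvector, and put $v_t=\Lambda_t^{-1}X_t^\top\xi_t$. Then
$$\xi_t^\top X_tv_t=\|v_t\|^2_{\Lambda_t}=\sigma_t,\qquad L^2\sum_t\|v_t\|^2\le\frac{L^2}\lambda\sum_t\sigma_t=1. \tag{16}$$

Define a stopped martingale by
$$\theta_0=0,\qquad I_t=\mathbf 1\{\|\theta_{t-1}\|\le3/4\},\qquad\theta_t=\theta_{t-1}+\frac L4I_t\epsilon_tv_t .$$
By (16), each step has norm at most $1/4$, so $\theta_t\in\mathcal B$. Orthogonality of the increments gives $\mathbb E\|\theta_t\|^2\le1/16$. Markov's inequality then gives $\mathbb EI_t\ge8/9$. Hence
$$S:=L^2\sum_t\sigma_t\,\mathbb EI_t\ge\frac{8\lambda}9 .$$

Among the increments that make up $\theta_T-\theta_{t-1}$, only the one at time $t$ is correlated with $\epsilon_t$. The linear terms therefore have total expectation $S/8$. For the quadratic terms, orthogonality and an exchange of sums give
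$$\frac12\sum_t\mathbb E\|X_t(\theta_T-\theta_{t-1})\|^2_{Q_t}=\frac{L^2}{32}\sum_s\mathbb EI_s\sum_{t\le s}\|X_tv_s\|_{Q_t}^2\le\frac{L^2}{32}\sum_s\mathbb EI_s\,\|v_s\|_{\Lambda_s}^2=\frac S{32}.$$
The difference is at least $3S/32\ge\lambda/12\ge\mathcal E_T/24$. ∎

Apply the lemma to the maps (4). Put $\bar z_t=z_t^{nat}+X_t\theta_{t-1}$ and
$$l_t(z)=-\frac L2\epsilon_t\,\xi_t^\top(z-\bar z_t)+\frac12\|z-\bar z_t\|^2_{Q_t}.$$
On the ball of radius $R_z$, the gradient has norm at most $L/2+2R_z\|Q_t\|\le L$. So Assumption 3 holds.

Fix a controller and condition on its internal randomness. Its point $z_t$ and the center $\bar z_t$ are functions of $\epsilon_1,\dots,\epsilon_{t-1}$, so $\mathbb El_t(z_t)\ge0$. By Appendix B, the parameter $\theta_T$ defines a member of $\Pi$. By Lemma 1, its expected total cost is at most $-\mathcal E_T/24$.

The regret averaged over the signs is thus at least $\mathcal E_T/24$. After averaging over the controller's randomness as well, some fixed sign sequence has expected regret at least this large. ∎

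## Appendix D: Estimates for the Complexity

**Lemma 2.** *Let $S=\sum_{t\le T}c_tX_t^\top X_t$, where $c_t\in[0,1]$ and the maps $X_t$ satisfy the second inequality in (5). For every $\mu>0$,*
$$\log\det(I+S/\mu)\lesssim\log^2(2+T/\mu),\qquad\operatorname{tr}\big((\mu I+S)^{-1}S\big)\lesssim\log(2+T/\mu).$$

*Proof.* Let $q=d_ud_y$. By (5) and the Courant–Fischer theorem, the $(iq+1)$-st largest eigenvalue of $S/\mu$ is at most $b_i=TR_X^2\gamma^{2i}/\mu$. The two quantities are thus at most $q\sum_i\log(1+b_i)$ and $q\sum_i\min\{1,b_i\}$. Only $O(\log(2+T/\mu))$ of the $b_i$ exceed one, and the remaining ones sum to at most $1/(1-\gamma^2)$. ∎

**Lemma 3.** *If $Q_t=hI$ for all $t$, with $0<h\le1$, then for $\lambda\ge1$,*
$$h\sum_t\sigma_t(\lambda)\le\log\det\Big(I+\frac h\lambda\sum_tX_t^\top X_t\Big)\le p(1+R_X^2)\,h\sum_t\sigma_t(\lambda).$$

*Proof.* Write $\Lambda_t=\Lambda_t(\lambda)$, with $\Lambda_0=\lambda I$. Let $\nu_1\ge\dots\ge\nu_p$ be the eigenvalues of $hX_t\Lambda_{t-1}^{-1}X_t^\top$. Then $\nu_1\le R_X^2$ and $h\sigma_t=\nu_1/(1+\nu_1)$. Moreover,
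$$\log\det\Lambda_t-\log\det\Lambda_{t-1}=\sum_j\log(1+\nu_j),$$
which lies between $\nu_1/(1+\nu_1)$ and $p\nu_1$. Sum over $t$. ∎

**Lemma 4.** *Suppose $Q_t\preceq I$ and $\sum_t\|X_t-\tilde X_t\|^2\le\delta$. Let $\tilde\sigma_t$ be the scores of the maps $\tilde X_t$. For every $\lambda\ge1$,*
$$\mathcal E_T\le\lambda+(1+2L^2)\delta+4L^2\sum_t\tilde\sigma_t(\lambda).$$

*Proof.* Put $\delta_t=\|X_t-\tilde X_t\|^2$. Then
$$\|X_tP\|^2\le2\|\tilde X_tP\|^2+2\delta_t\|P\|^2,\qquad\|X_sP\|^2_{Q_s}\ge\tfrac12\|\tilde X_sP\|^2_{Q_s}-\delta_s\|P\|^2 .$$
Substituting in (6) gives $\sigma_t(\lambda+\delta)\le4\tilde\sigma_t(\lambda)+2\delta_t/\lambda$. Now use (7). ∎

## Appendix E: Proof of Corollary 1

Note that $\Phi_T\ge\inf_\lambda\{\lambda+1/(\lambda+1)\}=1$, so additive constants can be absorbed.

Extend $\eta_t=(w_t,e_t)$ to a two-sided i.i.d. sequence. The map $X_t$ arises from the disturbances through three convolutions with geometrically decaying kernels. Hence
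$$X_t=\sum_{j=0}^{t-1}\mathcal K_j(\eta_{t-j}),$$
where each $\mathcal K_j$ is linear and $\|\mathcal K_j(\eta)\|\lesssim\beta^j\|\eta\|$ for some $\beta\in(0,1)$ independent of $T$. Put
$$k=\Big\lceil\frac{\log T}{\log(1/\beta)}\Big\rceil,\qquad\tilde X_t=\sum_{j=0}^{k-1}\mathcal K_j(\eta_{t-j}).$$
Then $\|X_t-\tilde X_t\|\lesssim\beta^{\min(t,k)}$ almost surely, so Lemma 4 applies with a constant $\delta$.

Each $\tilde X_t$ has the law of $X_k$, and so satisfies the second inequality in (5). Moreover, $\tilde X_s$ is independent of the family $(\tilde X_r)_{|r-s|\ge k}$. Write $Z_s=\tilde X_s^\top\tilde X_s$ and $\Sigma=\mathbb EZ_s\preceq R_X^2I$.

*Case 1, known law.* Apply Theorem 1 with $\mathcal U$ and $\mathcal Z$ the spaces of square-integrable random vectors in $\mathbb R^{d_u}$ and $\mathbb R^p$. Let $\mathcal D$ consist of the vectors of norm at most $R_z$ almost surely, and use the cost $z\mapsto\mathbb El_t(z)$. Taking expectations, with the least-norm subgradient as a measurable selection, gives (9) and $\kappa=1$.

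In these spaces, the updates are the deterministic ones in the statement, and Theorem 1 bounds $\bar R_T$. Lemma 4 holds there as well, and
$$\tilde\sigma_t(\lambda)=\max_{P\ne0}\frac{P^\top\Sigma P}{\lambda\|P\|^2+H_{1:t}P^\top\Sigma P}\le\frac1{\lambda/R_X^2+H_{1:t}} .$$
Take $\lambda=1+R_X^2\mu$ and minimize over $\mu>0$. This gives $\bar R_T\lesssim\Phi_T$.

*Case 2, unknown law.* Now $\tilde\sigma_t$ denotes the score on the realized path. Fix $t$ and $\lambda\ge1+2kR_X^2$. Put
$$\Lambda=\lambda I+\sum_{r\le t}H_rZ_r,\qquad\phi=\mathbb E\operatorname{tr}(\Lambda^{-1}\Sigma).$$
We use a block version of the standard leave-one-out argument. For $s\le t$, obtain $\Lambda^{(s)}$ from $\Lambda$ by deleting the terms with $|r-s|<k$. Then $\Lambda^{(s)}$ is independent of $Z_s$, and $\Lambda^{(s)}\preceq\Lambda\preceq2\Lambda^{(s)}$. Replacing $\Lambda$ by $\Lambda^{(s)}$, averaging over $Z_s$, and changing back gives
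$$\tfrac12\phi\le\mathbb E\operatorname{tr}(\Lambda^{-1}Z_s)\le2\phi .$$
Since $\tilde\sigma_t\le\operatorname{tr}(\Lambda^{-1}Z_t)$, Lemma 2 yields
$$H_{1:t}\,\mathbb E\tilde\sigma_t\le2\phi H_{1:t}\le4\,\mathbb E\operatorname{tr}\Big(\Lambda^{-1}\sum_{s\le t}H_sZ_s\Big)\lesssim\log T .$$
Also $\lambda\tilde\sigma_t\le R_X^2$. Hence $\mathbb E\tilde\sigma_t\lesssim\log T/(\lambda+H_{1:t})$. Apply Theorem 2 and Lemma 4 with $\lambda=1+2kR_X^2+\mu$, and minimize over $\mu>0$.

*Case 3, lower bound.* Take $A=B=0$, $C=1$, $w_t=0$, uniform signs $e_t$, and $R_M=1$. Let $\theta_t\in[-1,1]$ be given by Lemma 1 for the scalar data $X_t=1$, curvatures $3H_t$ and Lipschitz parameter $2$, using signs $\epsilon_t$ independent of the noise. Define
$$l_t(y,u)=|u-\epsilon_ty|+\frac{3H_t}2\big((u-\theta_{t-1}y)^2+y^2\big).$$
The quadratic form in parentheses has determinant $1$ and trace at most $3$, so its eigenvalues lie in $[1/3,3]$. Thus Assumption 3 holds with $Q_t=H_tI$ and $L=2+9R_z$. These costs do not depend on the noise.

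Since $|y_t|=1$, averaging over $\epsilon_t$ shows that any controller pays at least $1+3H_t/2$ in expectation. For $|\theta|\le1$, the policy $u=\theta y$ pays exactly
$$1-\epsilon_t\theta+\frac{3H_t}2\big((\theta-\theta_{t-1})^2+1\big).$$
Take $\theta=\theta_T$ and use $\mathbb E[\epsilon_t\theta_{t-1}]=0$. By Lemma 1, the pseudo-regret averaged over the signs is at least
$$\frac1{24}\inf_{\lambda>0}\Big\{\lambda+\sum_t\frac4{\lambda+3H_{1:t}}\Big\}\ge\frac{\Phi_T}{24}.$$
Some fixed sign sequence attains this value. ∎

For the table, let $H_t=t^{-\alpha}$. Since $H_{1:t}\ge t^{1-\alpha}$, we have $\Phi_T\le\min\{2\sqrt T,\sum_tt^{\alpha-1}\}$. The matching lower estimates follow from (8) applied to $\Phi_T$, with $\lambda=T^\alpha$ for $0<\alpha<1/2$ and $\lambda=\sqrt T$ otherwise.

## Appendix F: Proof of Corollary 2

It suffices to estimate $\sup\mathcal E_T$. Since $\sigma_t(\lambda)\le R_X^2/\lambda$, we always have $\mathcal E_T\le2LR_X\sqrt T$.

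*Case 1.* We may assume $h>0$. The exceptional rounds contribute at most $NR_X^2/\lambda$ to $\sum_t\sigma_t$. The remaining scores can only increase if we delete the exceptional rounds and replace each remaining $Q_t$ by $hI$. For $\lambda\ge1$, Lemmas 2 and 3 then give
$$\sum_t\sigma_t(\lambda)\lesssim\frac N\lambda+\frac1h\log^2\Big(2+\frac{hT}\lambda\Big).$$
Take $\lambda=\sqrt N+1/h$.

*Case 2.* Put $x=h^2T$. Suppose first that $x\ge x_0$, where $x_0$ is a sufficiently large constant. Set
$$\lambda=\frac{\log^2x}h,\qquad k=\Big\lceil\frac{\log x}{4\log(1/\gamma)}\Big\rceil .$$
Then $\lambda\ge1$, $k\le T/2$ and $\gamma^{2k}\ge\gamma^2x^{-1/2}$.

The rounds $t>T/2$ contain at least $T/(4k)$ disjoint blocks of length $k$. Fix unit vectors $b\in\mathbb R^{d_y}$ and $b'\in\mathbb R^{d_u}$. Let $w_t=0$ throughout. Let $e_t=R_{nat}b$ in the first round of each block, and $e_t=0$ otherwise. Then $X_t=0$ for $t\le T/2$, so replacing every $Q_t$ by $hI$ can only decrease the scores.

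Consider the $k$-dimensional subspace on which $P^{[i]}=c_i\,b'b^\top$ for $i<k$ and the other blocks vanish. At offset $i$ within a time block, $Y_tP=R_MR_{nat}\gamma^ic_ib'$. By (5), on this subspace
$$\sum_t\|X_tP\|^2\gtrsim\frac{T\gamma^{2k}}k\|P\|^2 .$$
So $\sum_tX_t^\top X_t$ has $k$ eigenvalues of order at least $T\gamma^{2k}/k$. By Lemma 3, for some constant $c>0$,
$$\sum_t\sigma_t(\lambda)\gtrsim\frac kh\log\Big(1+\frac{c\sqrt x}{\log^3x}\Big)\gtrsim\frac{\log^2x}h .$$
Inequality (8) now gives $\mathcal E_T\gtrsim r_T(h)$.

If $x<x_0\le T$, the hypothesis also holds with the larger value $h'=\sqrt{x_0/T}$. The same argument then gives $\mathcal E_T\gtrsim\sqrt T$.

*Case 3, injective at every frequency.* By compactness, there is $h\in(0,1]$ with $\hat G(\omega)^*Q\hat G(\omega)\succeq h\hat G(\omega)^*\hat G(\omega)$ for all $\omega$.

Fix $t$ and $P$. Let $\zeta$ be the response of $G$ to the inputs $Y_1P,\dots,Y_tP$ followed by zeros. Then $\zeta_s=X_sP$ for $s\le t$. By (5),
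$$\sum_{j\ge1}\|\zeta_{t+j}\|\le R_X\|P\|\sum_{j\ge1}\sum_{i\ge j}\|G^{[i]}\|=\tau R_X\|P\|.$$
Parseval's identity gives $\sum_s\|\zeta_s\|_Q^2\ge h\sum_s\|\zeta_s\|^2$. Consequently,
$$\sum_{s\le t}\|X_sP\|_Q^2\ge h\sum_{s\le t}\|X_sP\|^2-\tau^2R_X^2\|P\|^2 .$$
Shifting $\lambda$ by $\tau^2R_X^2$ shows that $\mathcal E_T$ exceeds the complexity for curvature $hI$ by at most this constant. Case 1 gives the bound $O(\log^2T)$. Since $Q\preceq I$, Case 2 gives $\Omega(\log^2T)$.

*Case 3, singular at some frequency.* Suppose $Q^{1/2}\hat G(\omega)v=0$ with $v\ne0$. By conjugation we may take $\omega\in[0,\pi]$, and we may take $v$ real if $\omega\in\{0,\pi\}$. Let $w_t=0$ and $e_t=R_{nat}\cos(\omega t)\,b$.

For $0<\omega<\pi$, the sequences $\cos\omega t$ and $\cos\omega(t-1)$ span the real sinusoids of frequency $\omega$. So there is a fixed $P\ne0$, supported on two blocks, with $Y_tP=\operatorname{Re}(ve^{\mathrm i\omega t})$ for $t\ge2$. For $\omega\in\{0,\pi\}$, one block suffices.

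The difference $X_tP-\operatorname{Re}(\hat G(\omega)ve^{\mathrm i\omega t})$ decays geometrically. Hence $\sum_t\|X_tP\|_Q^2\lesssim1$, while $\sum_t\|X_tP\|^2\ge\sum_t\|Y_tP\|^2\gtrsim T$. Using this $P$ in (6) gives $\sum_t\sigma_t(\lambda)\gtrsim T/(\lambda+1)$. Inequality (8) with $\lambda=\sqrt T$ gives $\mathcal E_T\gtrsim\sqrt T$. ∎

## Appendix G: Proof of Proposition 1

All constants in this proof are absolute. Take the delay line $y_t=u_{t-k}+e_t$, with $w_t=0$ and $e_t=1$. Then $\tau=k$ and $R_G=2$. Let $R_M=R_{nat}=1$, $\gamma=1/2$, $Q_t=I$, $L=4R_z$ and $T=k(N+1)$.

Put $\tilde YP=\sum_i2^{-i}P^{[i]}$ and $\tilde X_tP=(\mathbf 1\{t>k\}\tilde YP,\ \tilde YP)$. Then $\sum_t\|X_t-\tilde X_t\|^2\le1$ and $\tilde\sigma_t\le2/t$. Lemma 4 gives $0<\mathcal E_T\lesssim\log T$.

Next apply Lemma 1 over $N$ rounds, with the scalar data $X_j=1$, curvature $2k$ and Lipschitz parameter $kL$. The complexity of these data is
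$$k\inf_{\mu>0}\Big\{\mu+L^2\sum_{j\le N}\frac1{\mu+2j}\Big\}\gtrsim k\log N,$$
by (8) with $\mu=\sqrt N$.

Use the cost $\frac12\|z-(1,0)\|^2$ in the first $k$ rounds. For $1\le j\le N$ and $jk<t\le(j+1)k$, use
$$l_t(y,u)=-\frac L2\epsilon_j(y-1-\theta_{j-1})+\frac12(y-1-\theta_{j-1})^2+\frac12(u-\theta_{j-1})^2 .$$
These costs satisfy Assumption 3. Because of the delay, every output in block $j$ is determined before $\epsilon_j$ is revealed. So every controller has nonnegative expected cost.

The comparator $u_t=\theta_Ny_t^{nat}$ pays at most $k/2$ in the first $k$ rounds. In block $j$ it pays
$$-\frac{kL}2\epsilon_j(\theta_N-\theta_{j-1})+k(\theta_N-\theta_{j-1})^2.$$
Lemma 1 therefore gives $V_T\ge c'k\log N-k/2$ for an absolute $c'>0$. For $N$ sufficiently large, this is at least a constant multiple of $k\log T$, and hence of $\tau\mathcal E_T$. ∎
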